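# Entry, Reversals, and Predictability in Coupled Adoption-Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the set of available technologies, or *menu*, determines mean adoption at the adoption-diffused equilibria of the MATE model of Alutto et al. Dissatisfaction rates are positive, parameters may be heterogeneous, and networks may have any size. We first characterize exactly the adoption levels that one market can produce across all menus. Positive levels, summing to less than one on each menu, are attainable if and only if there is a random ranking under which each level is smaller than the probability that the technology is not last in the menu. We then suppose that the ratio of adoption feedback to weighted predisposition is at most $\kappa$. Set $\mu=0$ for $\kappa\le8$ and $\mu=\big(1-4/(\sqrt{1+\kappa}-1)^2\big)^{1/2}$ otherwise. In any menu, the number of rivals whose presence changes the adoption of a given technology by more than $\mu+\varepsilon$ is bounded in terms of $\kappa$ and $\varepsilon$ alone. The value $\mu$ is optimal. Finally, with $m$ technologies, equilibrium adoption can be forecast within $\mu/2+\varepsilon$ along any sequence of menus, with a number of failures polynomial in $m$ for fixed $\kappa$ and $\varepsilon$. At any tolerance below $\mu/2$, every deterministic forecaster fails exponentially often on some market.

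## 1 Introduction

When the appeal of a technology grows with its use, a new alternative can change the balance among those already on the market (Arthur 1989, Katz & Shapiro 1992). A model of competing technologies should therefore say which consequences of entry are possible, and whether they can be anticipated from past observations.

The Multi-technology AdopTion-opinion co-Evolution (MATE) model of Alutto et al. (2026b) couples adoption, dissatisfaction and switching with opinion dynamics of Friedkin–Johnsen type (Friedkin & Johnsen 1990). With two technologies, the equilibrium adoption ratio in each community is fixed by the dissatisfaction rates (Alutto et al. 2026a). Alutto et al. (2026b) show that this fails for three or more technologies. They simulate an entrant that reverses two incumbents, in line with the smartphone data of Kenney & Pon (2011), and they leave empirical validation open. Their results do not determine how far the dependence on the other alternatives can go, or which market shares would contradict the model.

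Questions of this form are classical in economics. Debreu (1974) showed that aggregate excess demand obeys only a few elementary restrictions, and Falmagne (1978) characterized the choice frequencies generated by random utility. Later models allow agents to choose below the top of their ranking (Berbeglia & Venkataraman 2018, Barberà et al. 2022), or to follow arbitrary decision trees on the menu (Chen & Mišić 2022). In these choice models the response to the menu is specified directly. In the MATE model it emerges from a network fixed point whose parameters do not depend on the menu. A separate literature relates the strength of social feedback to uniqueness and stability on a fixed set of alternatives (Brock & Durlauf 2001, Volpe 2026, Wang 2026). We will see that entry can be unpredictable even when every menu has a single attracting equilibrium.

This paper makes three contributions. They concern mean adoption, with positive dissatisfaction rates and no restriction on network size or heterogeneity. First, we give a necessary and sufficient condition for adoption levels on all menus to be the equilibria of a single market (Section 3). Second, for each bound $\kappa$ on the feedback gain, we find the largest effect $\mu(\kappa)$ that arbitrarily many rivals in one menu can each have on equilibrium adoption (Section 4.1). Third, we show that $\mu(\kappa)/2$ is the tolerance at which the worst-case number of failures in forecasting equilibria passes from exponential to polynomial in the number of technologies (Section 4.2).

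### 1.1 Notation

Vector inequalities are entrywise, and $\circ$ is the entrywise product. We write $\mathbf 1$ for the all-ones vector and $\mathbb I[\cdot]$ for an indicator. The logistic function is $\varphi(y)=e^y/(1+e^y)$. A *ranking* is a strict total order on the technologies.

## 2 Model Description

Let $\mathcal V=\{1,\dots,n\}$ be the communities and $\mathcal K=\{1,\dots,m\}$, $m\ge2$, the technologies. A *menu* is a set $S\subseteq\mathcal K$ with $|S|\ge2$. Community $i$ has a susceptible fraction $s_i$. For each $k\in S$ it has an adopting fraction $a_i^{[k]}$, a dissatisfied fraction $d_i^{[k]}$ and an opinion $x_i^{[k]}\in[0,1]$. The fractions are nonnegative and sum to one. On the menu $S$, the MATE model is

$$s_i(t+1)=s_i-s_i\sum_{l\in S}\beta_i^{[l]}x_i^{[l]}(Wa^{[l]})_i,\tag{1a}$$

$$a_i^{[k]}(t+1)=(1-\delta_i^{[k]})a_i^{[k]}+\beta_i^{[k]}x_i^{[k]}s_i(Wa^{[k]})_i+\gamma_i^{[k]}x_i^{[k]}\sum_{l\in S\setminus\{k\}}d_i^{[l]},\tag{1b}$$

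$$d_i^{[k]}(t+1)=d_i^{[k]}-d_i^{[k]}\sum_{l\in S\setminus\{k\}}\gamma_i^{[l]}x_i^{[l]}+\delta_i^{[k]}a_i^{[k]},\tag{1c}$$

$$x_i^{[k]}(t+1)=(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}+\lambda_i^{[k]}(\widetilde Wx^{[k]})_i+\xi_i^{[k]}(Wa^{[k]})_i,\tag{1d}$$

with right-hand sides evaluated at time $t$. The matrices $W$ and $\widetilde W$ describe the physical and social layers. As in Example 2 of Alutto et al. (2026b), entry enlarges the menu and leaves all parameters unchanged.

### 2.1 Preliminary assumptions and properties

**Assumption 1.** The matrices $W$ and $\widetilde W$ are row-stochastic, and $W$ is irreducible. For all $i\in\mathcal V$ and $k\in\mathcal K$:

1. $\beta_i^{[k]},\gamma_i^{[k]}\in(0,1)$, with $\sum_l\beta_i^{[l]}\le1$ and $\sum_l\gamma_i^{[l]}\le1$;
2. $\delta_i^{[k]},p_i^{[k]}\in(0,1]$;
3. $\lambda_i^{[k]},\xi_i^{[k]}\ge0$ and $\lambda_i^{[k]}+\xi_i^{[k]}<1$.

We call such a parameter set a *market*. On every menu, the dynamics preserves the state space and has an equilibrium with $s=\mathbf 0$, called an *adoption-diffused equilibrium* (ADE) (Alutto et al. 2026b, Proposition 1 and Theorem 1). A market is *convergent* if, on every menu, one ADE attracts all trajectories with $s(0)\ne\mathbf 1$.

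Choosing one ADE on each menu gives a *table* of the market,
$$A^{[k]}(S):=\frac1n\sum_{i\in\mathcal V}a_i^{[k]}(S),\qquad k\in S.$$
The *feedback gain* of the market is
$$\max_{i,k}\ \frac{\xi_i^{[k]}}{(1-\lambda_i^{[k]}-\xi_i^{[k]})\,p_i^{[k]}}.$$

For positive vectors $\sigma$ and $q$, put $Q=\sum_{l\in S}q_l$ and
$$\Phi_S^{[k]}(\sigma,q):=\frac{g_k}{1+\sum_{l\in S}g_l},\qquad g_l:=\frac{\sigma_lq_l(Q-q_l)}{Q}.\tag{2}$$
Since $0\le g_l\le\sigma_lq_l$, this function extends continuously to all $q\ge\mathbf 0$. The next statement rewrites the equilibrium identities of Alutto et al. (2026b).

**Proposition 1.** *Consider a market with gain at most $\kappa$. There are positive vectors $\sigma_i,b_i\in\mathbb R^m$ and nonnegative matrices $H^{[k]}$ with row sums at most $\kappa$, all independent of the menu, such that every ADE on every menu $S$ satisfies*
$$a_i^{[k]}=\Phi_S^{[k]}(\sigma_i,b_i\circ z_i),\qquad z^{[k]}=\mathbf 1+H^{[k]}a^{[k]},\qquad k\in S.\tag{3}$$

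Here $z_i^{[k]}\in[1,1+\kappa]$ is the factor by which adoption amplifies the opinion $x_i^{[k]}$.

We also need a converse. A *cascade* is a system (3) with arbitrary positive $\sigma_i,b_i$ and nonnegative, strictly lower triangular matrices $H^{[k]}$. Its solution $a_i^{[k]}(S)$ is computed node by node. Its gain is the largest row sum of the $H^{[k]}$.

**Proposition 2.** *Consider a cascade with $\nu$ nodes and gain at most $h$. Let $\theta\in(1,2)$, and let $n_1,\dots,n_\nu$ be positive integers. There is a convergent market with gain at most $\theta h$, made of $n_i$ copies of each node $i$ and $m\nu$ further communities, in which every copy of $i$ has equilibrium adoption $a_i^{[k]}(S)$. With the other data fixed, its table depends continuously on the matrices $H^{[k]}$.*

Both proofs are in Appendix A.

## 3 Attainable adoption tables

This section determines all the ways in which equilibrium mean adoption can depend on the menu. The proofs are in Appendix B.

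**Theorem 1.** *Let numbers $A^{[k]}(S)$ be given for all menus $S\subseteq\mathcal K$ and all $k\in S$. They form a table of some market, of any size and gain, if and only if both of the following hold.*

*(i) For every menu $S$, all $A^{[k]}(S)$ are positive and $\sum_{k\in S}A^{[k]}(S)<1$.*

*(ii) There is a random ranking of $\mathcal K$ such that, for all $S$ and $k\in S$,*
$$A^{[k]}(S)<\mathbb P(k\text{ is not last in }S).\tag{4}$$

*In that case the market can be chosen convergent.*

Thus the only trace of quality that must survive in aggregate data is that the population behaves as if each member avoided the worst available technology. Condition (ii) is a finite linear feasibility problem.

For a given market, a suitable ranking is explicit. Pick a community $i$ uniformly, draw independent exponential lifetimes with rates $\delta_i^{[k]}$, and rank longer lifetimes first. The resulting bound also holds away from equilibrium and under any opinion-shaping control.

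**Proposition 3.** *Under Assumption 1, let (1a)–(1c) be driven on a menu $S$ by arbitrary opinions $x_i^{[l]}(t)\in[0,1]$. Then, for every $k\in S$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac1n\sum_ia_i^{[k]}(t)\le1-\frac1n\sum_i\frac{\delta_i^{[k]}}{\sum_{l\in S}\delta_i^{[l]}}.$$
*The right-hand side equals $\mathbb P(k\text{ is not last in }S)$ for the lifetime ranking.*

**Corollary 1.** *Let $S_1\subsetneq\dots\subsetneq S_N$ be menus. Any adoption levels on these menus that satisfy condition (i) are produced exactly by some convergent market.*

**Remark 1.** By Corollary 1, equilibrium mean adoption along a history of entries cannot contradict the model beyond condition (i), unless the parameters are restricted. A test requires menus that are not nested.

**Example 1.** No ranking places 2 above 1 and 3 above 1 without placing 1 last in $\{1,2,3\}$. Hence every market satisfies
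$$A^{[2]}(\{1,2\})+A^{[3]}(\{1,3\})+A^{[1]}(\{1,2,3\})<2.$$
In the other direction, the uniform ranking shows that every array satisfying (i) and $A^{[k]}(S)<1-1/|S|$ is attainable.

## 4 Entry under bounded feedback

Theorem 1 allows arbitrarily strong feedback. We now bound the gain by $\kappa>0$ and define
$$\mu(\kappa):=\begin{cases}0,&\kappa\le8,\\[1ex]\sqrt{1-\dfrac{4}{(\sqrt{1+\kappa}-1)^2}},&\kappa>8.\end{cases}\tag{5}$$
The proofs for this section are in Appendix C.

### 4.1 The effect of a single entrant

One excellent entrant can take almost the whole market, even without feedback. The next result limits how many members of a menu can have a large effect.

**Theorem 2.** *For all $\kappa,\varepsilon>0$ there is a constant $C(\kappa,\varepsilon)$ with the following property. Take any table of any market with gain at most $\kappa$, a menu $S$ with $|S|\ge3$, and $k\in S$. Then*
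$$\big|A^{[k]}(S)-A^{[k]}(S\setminus\{j\})\big|\le\mu(\kappa)+\varepsilon$$
*for all but at most $C(\kappa,\varepsilon)$ of the rivals $j\in S\setminus\{k\}$.*

**Remark 2.** The constant does not depend on $n$, $m$, the networks or the rates. For a fixed table, let the rivals of $k$ enter in uniformly random order. For $N\ge2$, the $N$th of them changes $A^{[k]}$ by more than $\mu(\kappa)+\varepsilon$ with probability at most $C(\kappa,\varepsilon)/N$. When $\kappa\le8$, the effect of a late entrant therefore tends to zero in probability, uniformly over markets.

For $\kappa>8$, the dependence on the menu can be arbitrary within a band of width $\mu(\kappa)$.

**Theorem 3.** *Let $\kappa>8$, $\mu=\mu(\kappa)$, $m\ge4$ and $\varepsilon>0$. Let $f$ be any function from the subsets of $\{4,\dots,m\}$ to the open interval $\big(\frac{1-\mu}2,\frac{1+\mu}2\big)$. There is a convergent market with gain at most $\kappa$ such that, for every $U\subseteq\{4,\dots,m\}$ and $S=\{1,2,3\}\cup U$,*
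$$A^{[1]}(S)=f(U),\qquad A^{[1]}(S)+A^{[2]}(S)>1-\varepsilon.$$

**Example 2.** Take $\varepsilon<\mu'<\mu(\kappa)$ and $f(U)=\big(1+(-1)^{|U|}\mu'\big)/2$. Let technologies $4,\dots,m$ enter in any order. Every entry changes $A^{[1]}$ by exactly $\mu'$ and reverses the order of technologies 1 and 2, although all entrants together hold less than $\varepsilon$. Since $m$ is arbitrary, $\mu(\kappa)$ cannot be lowered in Theorem 2. The onset is steep: $\mu(8)=0$, $\mu(9)\approx0.38$ and $\mu(15)\approx0.75$.

### 4.2 Forecasting adoption on new menus

Fix a technology $k$ and an unknown market with gain at most $\kappa$. In each round, a *forecaster* is shown a menu containing $k$ and announces a number. It then observes the mean adoption of $k$ at some ADE on that menu. The forecaster is a deterministic rule that knows $m$, $k$, $\kappa$ and the past observations. It does not know $n$, the networks or the rates.

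**Theorem 4.** *Let $\kappa,\varepsilon>0$.*

*(i) There is a constant $C'=C'(\kappa,\varepsilon)$ and, for all $m$ and $k$, a forecaster with the following property. On every market with gain at most $\kappa$ and every sequence of menus, its error exceeds $\mu(\kappa)/2+\varepsilon$ in at most $m^{C'}$ rounds.*

*(ii) Let $\kappa>8$, $m\ge4$ and $k=1$. There is a sequence of $2^{m-3}$ menus, consecutive ones differing by one technology, with the following property. For every forecaster, some convergent market with gain at most $\kappa$ makes its error exceed $\mu(\kappa)/2-\varepsilon$ in every round.*

**Remark 3.** The markets in (ii) are convergent and are observed without noise. Their unpredictability is therefore not caused by lock-in or oscillation. Part (i) bounds the number of failures only, and makes no claim about running time.

## 5 Conclusion

We characterized the equilibrium tables of the MATE model by a single random-ranking condition. Under a bound on the feedback gain, the explicit function $\mu(\kappa)$ gives the largest effect that arbitrarily many rivals can each have. Half of it is the limiting tolerance for forecasts with polynomially many failures.

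The constructions use large directed networks and widely separated rates, so small or homogeneous markets may obey further restrictions. Theorems 2 and 4 concern equilibria and do not assert that trajectories converge to them. Whether a computationally efficient forecaster can match Theorem 4(i) remains open.

## Appendix A. Proofs of the results in Section 2

### A.1 Proof of Proposition 1

Fix a community and omit its index. Write $q_k=\gamma^{[k]}x^{[k]}>0$ and $D=\sum_{l\in S}d^{[l]}$. At an ADE, (1b) and (1c) give
$$\delta^{[k]}a^{[k]}=q_k(D-d^{[k]})=d^{[k]}(Q-q_k).$$
Hence $d^{[k]}=q_kD/Q$ and $a^{[k]}=g_kD$, where $\sigma_k=1/\delta^{[k]}$. The fractions sum to one, so $a^{[k]}=\Phi_S^{[k]}(\sigma,q)$.

Let $c_i^{[k]}=(1-\lambda_i^{[k]}-\xi_i^{[k]})p_i^{[k]}$ and $G^{[k]}=(I-\operatorname{diag}(\lambda^{[k]})\widetilde W)^{-1}\ge0$. Put $x_0^{[k]}=G^{[k]}c^{[k]}>\mathbf 0$. By (1d), $x^{[k]}=x_0^{[k]}\circ(\mathbf 1+H^{[k]}a^{[k]})$, where
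$$H^{[k]}=\operatorname{diag}(x_0^{[k]})^{-1}G^{[k]}\operatorname{diag}(\xi^{[k]})W.$$
Since $\xi^{[k]}\le\kappa c^{[k]}$, we have $H^{[k]}\mathbf 1\le\kappa\mathbf 1$. Take $b_i^{[k]}=\gamma_i^{[k]}x_{0,i}^{[k]}$. ∎

### A.2 Proof of Proposition 2

*Construction.* Put $\eta=(\theta-1)/m$ and $c=1/(1+\theta h)$. Below, $a^{[k]}(t)$ denotes the adoption vector of the first copies of the nodes.

For each node $i$ and technology $k$, add a *relay* community $(i,k)$ with $\lambda=0$ for all technologies. Let $h_i^{[k]}$ be the sum of row $i$ of $H^{[k]}$. The relay's row of $W$ is that row divided by $h_i^{[k]}$, placed on the first copies. If $h_i^{[k]}=0$, put all the weight on any one copy. In the relay, set
$$\xi^{[k]}=c\theta h_i^{[k]},\quad p^{[k]}=\frac{c}{1-\xi^{[k]}}\le1,\qquad\xi^{[l]}=0,\quad p^{[l]}=c\eta\quad(l\ne k).$$
At time $t+1$ its opinion of $k$ is $c\big(1+\theta(H^{[k]}a^{[k]}(t))_i\big)$, and its other opinions equal $c\eta$.

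Every copy of node $i$ has $\xi=0$, $\lambda=1/2$ and $p=c\eta/m$ for all technologies. Its row of $\widetilde W$ is uniform on the $m$ relays $(i,\cdot)$, and its row of $W$ is uniform on all communities. Its opinions therefore satisfy
$$x_i^{[k]}(t+2)=\frac{c\theta}{2m}\big(1+(H^{[k]}a^{[k]}(t))_i\big).\tag{6}$$
Give it the rates $\gamma_i^{[k]}=\zeta b_i^{[k]}$ and $\delta_i^{[k]}=\zeta c\theta/(2m\sigma_i^{[k]})$, with $\zeta>0$ small enough for Assumption 1.

Set all remaining rates to $1/m$, and choose the remaining rows of $\widetilde W$ uniform. The matrix $W$ is irreducible, because copies have positive rows and each relay gives weight to a copy. The gain is at most $\theta h$.

*Convergence.* Fix a menu and a trajectory with $s(0)\ne\mathbf 1$. For $t\ge1$ all opinions are bounded below by a positive constant. Suppose that $s_i(t_0)<1$ in some community $i$. Since $s_i$ is nonincreasing, its adopting and dissatisfied fractions total at least $1-s_i(t_0)$ from then on. At least a fixed positive proportion of the dissatisfied adopt at each step, so $\sum_t\sum_ka_i^{[k]}(t)=\infty$. By (1a), $s_{i'}(t)\to0$ whenever $W_{i'i}>0$. Irreducibility then gives $s(t)\to\mathbf 0$.

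Suppose next that the opinions of a community converge. Its vector $w$ of adopting and dissatisfied fractions then satisfies $w(t+1)=Pw(t)+o(1)$ and $\mathbf 1^\top w(t)\to1$. Here $P$ is column-stochastic and irreducible, with positive diagonal entries at the dissatisfied states. Its powers decay geometrically on zero-sum vectors, so $w(t)$ converges to the stationary vector of $P$. The adopting part of this vector is (2), as in A.1.

Apply this observation to the relays of node 1, then to its copies, then to the relays of node 2, and so on. Every variable converges to a limit that does not depend on the initial state. The function (2) is invariant under $(\sigma,q)\mapsto(\sigma/\alpha,\alpha q)$ for $\alpha>0$, so (6) shows that the limits at the copies solve (3). All the limits, including those at the relays, are finite compositions of continuous functions of the $H^{[k]}$. ∎

## Appendix B. Proofs of the results in Section 3

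We use the Poincaré–Miranda theorem (Miranda 1940): a continuous map $F:[0,1]^d\to\mathbb R^d$ has a zero if, for every coordinate $j$, $F_j\le0$ on the face $u_j=0$ and $F_j\ge0$ on the face $u_j=1$.

### B.1 Proof of Proposition 3

By Assumption 1, the fractions remain nonnegative and sum to one for any opinions in $[0,1]$. Fix a community and let $V=d^{[k]}+\sum_{l\ne k}a^{[l]}\in[0,1]$, with sums taken over $S$. Everyone who leaves $d^{[k]}$ adopts some $l\ne k$. Hence
$$V(t+1)-V(t)\ge\delta^{[k]}a^{[k]}-\sum_{l\ne k}\delta^{[l]}a^{[l]}\ge a^{[k]}\sum_{l\in S}\delta^{[l]}-\sum_{l\ne k}\delta^{[l]},\tag{7}$$
where the second step uses $a^{[l]}\le1-a^{[k]}$. Divide by $\sum_{l\in S}\delta^{[l]}$ and average over time and over communities. The last claim holds because lifetime $k$ is the shortest in $S$ with probability $\delta^{[k]}/\sum_{l\in S}\delta^{[l]}$. ∎

### B.2 Proof of Theorem 1

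Necessity of (i) follows from (2) and (3). At an ADE the left-hand side of (7) vanishes. The second inequality in (7) is strict, because the adopting fractions sum to less than one. This gives (4) for the lifetime ranking.

We prove sufficiency in three steps.

*Step 1: decomposition into types.* Choose $\varepsilon>0$ such that all entries of $A$ exceed $\varepsilon$ and $A+\varepsilon$ still satisfies (i) and (ii), with the same ranking.

Fix $S$. Let $\alpha$ be the law on $S\cup\{\emptyset\}$ that gives mass $A^{[k]}(S)+\varepsilon$ to each $k$ and the remainder to $\emptyset$. Let $\omega$ be the law of the last element of $S$. There is a coupling of $\alpha$ and $\omega$ whose two coordinates always differ. To see this, apply the weighted form of Hall's theorem. A set containing $\emptyset$ or two technologies can be matched to all of $S$, and the condition for a singleton $\{k\}$ is $\alpha(k)\le1-\omega(k)$, which is given by (4).

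Draw the ranking. Then, independently for each $S$, draw $\chi(S)$ from this coupling conditionally on the last element of $S$. We obtain finitely many *types* $v$ with probabilities $\pi_v$. Each type consists of a ranking and a map $\chi_v$ that never selects the last element of a menu, and
$$A^{[k]}(S)+\varepsilon=\sum_v\pi_v\,\mathbb I[\chi_v(S)=k].\tag{8}$$

*Step 2: nodes that detect the menu.* Call a function on the menus containing $k$ *$k$-attainable* if it is a limit of functions $S\mapsto a_i^{[k]}(S)$ of cascade nodes. Suppose that each $f_l$ is a nonnegative combination of the constant 1 and of $l$-attainable functions. Then $S\mapsto\Phi_S^{[k]}(\sigma,(f_l(S))_{l\in S})$ is $k$-attainable. Indeed, place approximating cascades side by side and append one node, adding a small constant to each $f_l$ so that $b>\mathbf 0$. The claim follows from the continuity of (2).

For $k\in S'\subseteq\mathcal K$, let $e_{S'}(S)=\mathbb I[S'\subseteq S]$, so that $e_{\{k\}}=1$. Given $j\notin S'$, take $f_k=e_{S'}$, $f_j=1$ and all other $f_l=0$. Take $\sigma_k=N$ and all other $\sigma_l=1$. The output is $\frac N{N+3}e_{S'\cup\{j\}}$. Letting $N\to\infty$ and using induction, $e_{S'}$ is $k$-attainable for every menu $S'\ni k$.

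Next take $f_k=e_{S'}$ and all other $f_l=1$. Take $\sigma_k=N$, $\sigma_l=1$ on $S'\setminus\{k\}$, and $\sigma_l=N^2$ outside $S'$. The output is zero if $S\not\supseteq S'$, is at most $1/N$ if $S\supsetneq S'$, and tends to one if $S=S'$. Hence $\mathbb I[S=S']$ is $k$-attainable.

*Step 3: exact realization.* Introduce a parameter $u^{[k]}(S)\in[0,1]$ for each entry of the table. For a type $v$, set $\sigma_v^{[k]}=N^{\operatorname{rank}(k)}$, where ranks run from 1 for the last technology to $m$ for the first.

If $\chi_v(S)=\emptyset$, let $q_v(S)=\mathbf 0$. If $\chi_v(S)=k$ and $w$ is the last element of $S$, let $q_v(S)$ have entry $u^{[k]}(S)$ at $k$, entry 1 at $w$, and zeros elsewhere. In the latter case (2) gives adoption at most $\sigma_v^{[w]}/\sigma_v^{[k]}\le1/N$ to $w$. When $u^{[k]}(S)=1$, it gives $k$ the adoption
$$\frac{\sigma_v^{[k]}}{2+\sigma_v^{[k]}+\sigma_v^{[w]}}\ge1-\frac3N.$$

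Define $F_u^{[k]}(S)=\sum_v\pi_v\Phi_S^{[k]}(\sigma_v,q_v(S))$ and fix $N>3/\varepsilon$. By (8),
$$\begin{aligned}u^{[k]}(S)=0&\ \Longrightarrow\ F_u^{[k]}(S)\le1/N<A^{[k]}(S),\\u^{[k]}(S)=1&\ \Longrightarrow\ F_u^{[k]}(S)\ge A^{[k]}(S)+\varepsilon-3/N>A^{[k]}(S).\end{aligned}\tag{9}$$

Write $q_v^{[k]}(S)=\sum_{S'\ni k}q_v^{[k]}(S')\,\mathbb I[S=S']$. Replace each indicator by a fixed approximating node from Step 2, and add a small positive constant. This gives a cascade with one output node per type. Only its matrices $H^{[k]}$ depend on $u$, and they do so affinely.

Apply Proposition 2 with one copy of each auxiliary node and large numbers of copies of the output nodes, nearly proportional to the $\pi_v$. The resulting table is continuous in $u$. Since (2) is uniformly continuous on compact sets, the table can be made uniformly as close to $F_u$ as we wish. It then lies below $A^{[k]}(S)$ and above $A^{[k]}(S)$ on the respective faces in (9). By the Poincaré–Miranda theorem it equals $A$ for some $u$. ∎

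### B.3 Proof of Corollary 1

Increase the given levels slightly, preserving (i). Draw $\chi(S_1),\dots,\chi(S_N)$ independently with these probabilities, giving the remainder to $\emptyset$.

For each outcome there is a ranking in which no $\chi(S_j)$ is last in $S_j$. We show this by induction on $N$, the empty chain being trivial. Since $|S_N|\ge N+1$, some $w\in S_N$ is never selected. The menus that omit $w$ form a shorter chain. Take a ranking that works for them and move $w$ to the bottom.

The resulting random ranking satisfies (4) on the chain. Mix it with a small amount of the uniform ranking, so that every right-hand side of (4) is positive. Assign sufficiently small positive levels on all other menus and apply Theorem 1. ∎

## Appendix C. Proofs of the results in Section 4

### C.1 An enclosure of all equilibria

Put $R=1+\kappa$, $r=\sqrt R$ and
$$\psi(y)=\log\frac{1+re^y}{r+e^y}.$$
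Direct computation gives
$$1+\kappa\varphi(y-\log r)=re^{\psi(y)},\qquad\psi'(y)=\frac{r^2-1}{r^2+1+2r\cosh y}.\tag{10}$$
The function $\psi$ is odd, and both $\psi'$ and $\varphi'$ decrease with $|y|$. Therefore, for $\tau\ge0$,
$$\psi(y+\tau)-\psi(y-\tau)\le2\psi(\tau),\qquad\varphi(y+\tau)-\varphi(y-\tau)\le\tanh(\tau/2).\tag{11}$$

On $[0,\infty)$ the map $2\psi$ is increasing, strictly concave and bounded by $2\log r$. With $w=e^{\tau/2}$, the equation $2\psi(\tau)=\tau$ becomes
$$(w-1)\big(w^2-(r-1)w+1\big)=0.$$
Its largest solution $\tau_*$ is zero if $r\le3$, and satisfies $\cosh(\tau_*/2)=(r-1)/2$ otherwise. Thus
$$\tanh(\tau_*/2)=\mu(\kappa),\tag{12}$$
and the iterates of $2\psi$ converge monotonically to $\tau_*$ from every positive starting point. The map $2\psi$ is the Ising recursion on the binary tree (Lyons 1989), and $\psi'(0)$ is the contraction coefficient of Birkhoff (1957).

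**Lemma 1.** *Let $q,q'$ be positive, with $|\log(q_l/q_l')|\le\tau$ for all $l\in S$. Then $\varphi^{-1}(\Phi_S^{[k]}(\sigma,q))$ and $\varphi^{-1}(\Phi_S^{[k]}(\sigma,q'))$ differ by at most $2\tau$.*

*Proof.* With $P=Q-q_k$, formula (2) gives
$$\sigma_k\Big(\frac1{\Phi_S^{[k]}}-1\Big)=\frac1P+\frac1{q_k}+\sum_{l\in S\setminus\{k\}}\sigma_l\Big(\frac{q_l}P+\frac1{q_k}\cdot\frac{q_l(P-q_l)}P\Big).$$
Passing from $q$ to $q'$ multiplies each of $q_l$, $P$ and $P-q_l$ by a factor in $[e^{-\tau},e^\tau]$. The same holds for $q_l(P-q_l)/P$, which is zero if $|S|=2$ and equals $(1/q_l+1/(P-q_l))^{-1}$ otherwise. Each nonnegative term above therefore changes by a factor in $[e^{-2\tau},e^{2\tau}]$. ∎

Fix a market with gain at most $\kappa$, in the form (3). Let $\tau_0=2\log r$ and $\tau_{L+1}=2\psi(\tau_L)$, so that $\tau_L$ decreases to $\tau_*$. On each menu, start from $\hat z_0\equiv r$ and define entrywise
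$$\begin{aligned}\hat a_{L,i}^{[k]}&=\Phi_S^{[k]}(\sigma_i,b_i\circ\hat z_{L,i}),\\a_L^\pm&=\varphi\big(\varphi^{-1}(\hat a_L)\pm\tau_L\big),\\\hat z_{L+1}^{[k]}&=\sqrt{(\mathbf 1+H^{[k]}a_L^{-,[k]})\circ(\mathbf 1+H^{[k]}a_L^{+,[k]})}.\end{aligned}\tag{13}$$
All entries of $\hat z_L$ lie in $[1,R]$. The maps $\hat a_L\mapsto a_L^\pm$ are Lipschitz on $[0,1]$ with constant $e^{\tau_L}\le R$.

**Lemma 2.** *For every $L$, every ADE satisfies $a_L^-\le a\le a_L^+$. Moreover, $a_L^+-a_L^-\le\tanh(\tau_L/2)$.*

*Proof.* The second claim follows from (11). By Lemma 1, the first follows from $|\log z-\log\hat z_L|\le\tau_L/2$, which we prove by induction. For $L=0$ it holds because $z\in[1,r^2]$.

If it holds for $L$, then $\mathbf 1+Ha_L^-\le z\le\mathbf 1+Ha_L^+$, where the technology index is omitted. By (10) and (11),
$$1+\kappa a_L^+\le e^{\tau_{L+1}}(1+\kappa a_L^-).$$
Each entry of $\mathbf 1+Ha$ is a convex combination of 1 and the entries of $1+\kappa a$, with weights independent of $a$. Hence $\mathbf 1+Ha_L^+\le e^{\tau_{L+1}}(\mathbf 1+Ha_L^-)$. So $z$ is within a factor $e^{\tau_{L+1}/2}$ of the geometric mean of its two bounds. ∎

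Let $A_L^\pm(S)$ be the averages of $a_L^{\pm,[k]}(S)$ over the communities. They enclose $A^{[k]}(S)$ for every choice of ADE. By (12), the bound on their distance tends to $\mu(\kappa)$.

### C.2 Proof of Theorem 2

Fix $S$. For a function $f$ associated with a technology $l\in S$, put
$$\mathcal I(f)=\sum_{j\in S\setminus\{l\}}|f(S)-f(S\setminus\{j\})|.$$
Let $I_L$ and $J_L$ be the maxima of $\mathcal I(\hat a_{L,i}^{[l]})$ and $\mathcal I(\log\hat z_{L,i}^{[l]})$ over $i$ and $l\in S$. Then $J_0=0$. The logarithm is 1-Lipschitz on $[1,\infty)$, so (13) gives $J_{L+1}\le\kappa RI_L$. We claim that
$$I_L\le5+4R^4J_L.\tag{14}$$

Fix a community. Let $\Omega_S$ consist of the elements $l\in S$, with weights $q_l$, and the ordered pairs $(l,l')$ of distinct elements of $S$, with weights $\sigma_lq_lq_{l'}$. Normalize the weights to a probability law. By (2), for any $k\in S$, $\Phi_S^{[k]}(\sigma,q)$ is the probability of drawing a pair that begins with $k$.

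Take $q=b\circ\hat z_L(S)$, and let $\pi_l$ be the probability that the outcome involves $l$. Then $\sum_l\pi_l\le2$. At most three indices $j$ have $\pi_j>1/2$, and they contribute at most 3 to $\mathcal I(\hat a_L^{[k]})$.

For any other $j\ne k$, pass from $S$ to $S\setminus\{j\}$ in two stages. First remove $j$ with $q$ fixed. This conditions on an event of probability $1-\pi_j$, so it changes $\Phi^{[k]}$ by at most $\pi_j$.

Then move $\log q$ linearly to $\log(b\circ\hat z_L(S\setminus\{j\}))$. Along this segment each weight stays within a factor $R^2$ of its initial value. The probability that the outcome involves $l$ is thus at most $R^4\pi_l/(1-\pi_j)\le2R^4\pi_l$. The derivative $\partial\Phi^{[k]}/\partial\log q_l$ is the covariance of two indicators, one of which is that the outcome involves $l$. Its absolute value is therefore at most $2R^4\pi_l$ as well.

The total change due to $j$ is at most
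$$\pi_j+2R^4\sum_{l\in S\setminus\{j\}}\pi_l\,\big|\log\hat z_L^{[l]}(S)-\log\hat z_L^{[l]}(S\setminus\{j\})\big|.$$
Summing over $j$ and exchanging the sums proves (14).

It follows that $I_0\le5$ and $I_{L+1}\le5+4R^6I_L$. Hence $I_L\le5(5R^6)^L$ and $\mathcal I(A_L^-)\le5R(5R^6)^L$.

Choose $L=L(\kappa,\varepsilon)$ with $\tanh(\tau_L/2)\le\mu(\kappa)+\varepsilon/2$. By Lemma 2,
$$|A^{[k]}(S)-A^{[k]}(S\setminus\{j\})|\le\mu(\kappa)+\frac\varepsilon2+|A_L^-(S)-A_L^-(S\setminus\{j\})|.$$
The last term exceeds $\varepsilon/2$ for at most $C=10R(5R^6)^L/\varepsilon$ indices $j$. ∎

### C.3 Proof of Theorem 3

The function $\mu$ is continuous and $f$ takes finitely many values. We may therefore decrease $\kappa$ slightly, keeping the hypotheses, to leave room for the factor $\theta$ in Proposition 2. We build cascades of gain at most this decreased $\kappa$, and consider only menus $\{1,2,3\}\cup U$. Put $\alpha_\pm=(1\pm\mu)/2=\varphi(\pm\tau_*)$.

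*Step 1: sensors and gates.* We describe limits of cascade nodes as $N\to\infty$. Unspecified entries of $\sigma$, $b$ and $z$ equal 1.

A *sensor* for $j\ge4$ has no inputs. With $\sigma^{[1]}=N$ and $b^{[l]}=N^{-2}$ for $l\notin\{1,j\}$, its adoption of technology 1 tends to $\mathbb I[j\in U]$. With $\sigma^{[1]}=N$ and $\sigma^{[j]}=N^2$ instead, it tends to $\mathbb I[j\notin U]$.

A *gate* with offset $o\in\mathbb R$ has inputs $z^{[1]},z^{[2]}\in[1,R]$ and parameters $b^{[3]}=N$, $\sigma^{[1]}=Ne^o$, $\sigma^{[2]}=N$. In (2) we have $g_1/N\to e^oz^{[1]}$ and $g_2/N\to z^{[2]}$. The remaining terms stay bounded, since $g_3\le Q-q_3\le2R+m$ and $g_j\le1$ for $j\ge4$. Hence, uniformly in the inputs and in $U$,
$$(a^{[1]},a^{[2]})\to(\varphi(y),\varphi(-y)),\qquad y=o+\log\big(z^{[1]}/z^{[2]}\big).$$

We work with these limiting elements. By uniform continuity, any finite acyclic network of them with gain at most $\kappa$ is a limit of cascades with the same weights, uniformly in those weights.

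*Step 2: comparators.* We restore weak signals by repeated amplification, an idea of von Neumann (1956). A *comparator* has an input $z^{[1]}$ and a threshold $\vartheta>0$. Put $y_0=\log(z^{[1]}/\vartheta)$.

Layer $L$ consists of two gates, with offsets chosen so that their arguments are $y_L-\log r$ and $y_L+\log r$. The next layer reads the adoption of technology 1 in the first gate and of technology 2 in the second, each with weight $\kappa$. By (10) its inputs are $re^{\psi(y_L)}$ and $re^{-\psi(y_L)}$. Their log-ratio is $y_{L+1}=2\psi(y_L)$.

The last layer is a single gate with argument $y_L$, and its adoption of technology 1 is the output. As the depth grows, the output tends to $\alpha_+$ if $y_0>0$ and to $\alpha_-$ if $y_0<0$. By monotonicity, the convergence is uniform on compact sets of $y_0$ that avoid zero.

*Step 3: prescribing the values.* Let $M=2^{m-3}$. For each $V\subseteq\{4,\dots,m\}$, use $m-3$ sensors to form the input
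$$1+\frac{\kappa}{m-3}\,\#\{j\ge4:\ U\text{ and }V\text{ agree at }j\}.$$
Feed it to a comparator with threshold $R-\kappa/(2m)$. Its output $\alpha_V(U)$ is arbitrarily close to $\alpha_-+\mu\,\mathbb I[U=V]$. A gate without inputs supplies the constant output $\alpha_-$.

Given parameters $u_V\in[0,1]$, feed a final comparator with
$$z^{[1]}=1+\frac\kappa M\sum_V\big(u_V\alpha_V(U)+(1-u_V)\alpha_-\big).$$
The weights in this input sum to $\kappa$. Make the earlier comparators deep enough that $z^{[1]}$ is within $\kappa\mu/(4M)$ of $1+\kappa\alpha_-+\kappa\mu u_U/M$. Use the threshold $1+\kappa\alpha_-+\kappa\mu/(2M)$.

Recall that $\alpha_-<f(U)<\alpha_+$. If the final comparator is deep enough, its output at $U$ is below $f(U)$ whenever $u_U=0$ and above $f(U)$ whenever $u_U=1$, with a uniform margin. In its last gate $a^{[1]}+a^{[2]}=1$.

Approximate this network by a cascade, in which only the weights depend on $u$. Apply Proposition 2 with sufficiently many copies of the last gate and one copy of every other node. The table is continuous in $u$, retains the inequalities on the faces, and satisfies $A^{[1]}+A^{[2]}>1-\varepsilon$ for all $u$. The Poincaré–Miranda theorem gives $u$ such that $A^{[1]}(\{1,2,3\}\cup U)=f(U)$ for all $U$. ∎

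### C.4 Proof of Theorem 4

**(i)** Fix $\kappa$. Consider a uniformly bounded class of functions on menus, given for each $m\ge2$. Call it *small* if for every $\eta>0$ there is $C$ such that, for all $m$, it has an $\eta$-net in the supremum norm with at most $\exp(m^C)$ elements. At the cost of doubling $\eta$, nets may be taken inside the class. Three operations preserve smallness.

*(a) Lipschitz maps.* Applying a fixed Lipschitz function to members of one or two small classes gives a small class. It suffices to apply the function to their nets.

*(b) Convex hulls.* We use Maurey's sampling argument (Pisier 1981). Given a convex combination, sample $O(m/\eta^2)$ of its terms independently according to their weights. By Hoeffding's inequality and a union bound over at most $2^m$ menus, some sample average is uniformly within $\eta$ of the combination. Replacing each sampled term by a net point gives a $2\eta$-net whose size has logarithm polynomial in $m$.

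*(c) The adoption map.* Let $z_1,\dots,z_m$ range over a small class with values in $[1,R]$, and let $\sigma$, $b$ and $k$ be arbitrary. Then the functions $S\mapsto\Phi_S^{[k]}(\sigma,b\circ z(S))$, extended by zero when $k\notin S$, form a small class.

To prove (c), let $\eta<1$ and first replace each $z_l$ by a net point. By Lemma 1 this changes the function by $O(\eta)$, and there are at most $\exp(m^{C+1})$ choices.

In the representation of C.2, an outcome $\omega\in\Omega_S$ now has weight $w_\omega z_\omega(S)$. Here $z_\omega(S)\in[1,R^2]$ is determined by the net points, and the $m^2$ positive constants $w_\omega$ do not depend on $S$. Round each $\log w_\omega$ down to a multiple of $\eta$, which changes probabilities by $O(\eta)$.

Let $G$ be the least multiple of $\eta$ with $e^G\ge m^2R^2/\eta$. Sort the numbers $\log w_\omega$, split the list into blocks at gaps longer than $G$, and shorten those gaps to $G$. For any $S$, the highest block that meets $\Omega_S$ has probability at least $1-\eta$ both before and after this change. The conditional law on that block is unchanged, so probabilities move by at most $2\eta$.

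After a common translation, all $\log w_\omega$ are multiples of $\eta$ in $[0,m^2G]$. This leaves at most $(1+m^2G/\eta)^{m^2}$ possibilities, and there are $m$ choices of $k$. This proves (c).

Now consider the entries of $\hat z_L$, $\hat a_L$ and $a_L^\pm$ as functions of the menu, over all markets with gain at most $\kappa$ and any number of communities. Extend the adoption entries by zero where their technology is absent. The class of entries of $\hat z_0$ has one element. Each $(H^{[k]}a_L^{\pm,[k]})_i/\kappa$ is a convex combination of entries of $a_L^\pm$ and the zero function. By (13), (a)–(c) and induction, all these classes are small for each fixed $L$. So is the class of midpoints $(A_L^-+A_L^+)/2$.

Choose $L$ with $\tanh(\tau_L/2)\le\mu(\kappa)+\varepsilon$, and take an $\varepsilon/2$-net $\mathcal N$ of the midpoints with $\log_2|\mathcal N|\le m^{C'}$. By Lemma 2, for each market some member of $\mathcal N$ is within $\mu(\kappa)/2+\varepsilon$ of the mean adoption of $k$ at every ADE on every menu containing $k$.

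Run the halving algorithm (Littlestone 1988). Announce a median of the values of the surviving members of $\mathcal N$. Then discard those that miss the observation by more than $\mu(\kappa)/2+\varepsilon$. Whenever the median misses by more than this amount, at least half of the survivors are discarded. One member always survives, so there are at most $\log_2|\mathcal N|$ such rounds.

**(ii)** List the subsets $U\subseteq\{4,\dots,m\}$ in Gray code order and present the menus $\{1,2,3\}\cup U$. Fix $\mu'$ with $\max\{0,\mu(\kappa)-2\varepsilon\}<\mu'<\mu(\kappa)$. In each round, let $f(U)$ be whichever of $(1\pm\mu')/2$ is farther from the forecast, and report it as the observation. Every error is then at least $\mu'/2>\mu(\kappa)/2-\varepsilon$. By Theorem 3, a convergent market with gain at most $\kappa$ produces exactly these observations. ∎
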